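# Merging of Redundant Components by the δ-EM Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum expectation-maximization (EM) algorithm of Miyahara, Aihara, and Lechner is modelled on the δ-EM algorithm, which labels each point at random among the components within a tolerance δ of the best one. We ask what this tolerance does when $K$ components share one cluster. We study the population iteration, with learned weights and full covariances and with light components pruned, on a Gaussian or similarly regular cluster. A tolerance of order $\ln^2K\,\ln\ln K$ merges all surviving components, from every initialization and in every dimension. After $O(\ln^2K)$ iterations, the error of the noiseless iteration obeys $\Delta_{t+1}\le e^{-1/\Delta_t}$. A tolerance of $(2-o(1))\ln K$ can fail, and the order $\ln K$ is sharp for well-conditioned initializations. On a large sample from widely separated regular clusters, each initially given a component, the algorithm recovers the clusters and their number exactly.

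## I. Introduction

Quantum algorithms for clustering evaluate distances only approximately, so they are modelled on classical algorithms with a built-in tolerance. Miyahara, Aihara, and Lechner [1] introduced such a model for Gaussian mixtures, the δ-EM algorithm, extending the δ-$k$-means algorithm of Ref. [2]. They regard δ as an error to be kept small, and observe numerically that accuracy drops beyond a critical value. Later work on tolerant clustering has improved the cost of one iteration [3]. We know of no convergence analysis of the δ-EM iteration.

A basic difficulty for the EM algorithm arises when the model has more components than the data have clusters. Even two components fitted to one Gaussian can converge sublinearly [4]. For $K$ components with fixed weights and identity covariances, gradient EM fits one Gaussian from any start, with loss $O(t^{-1/2})$, but it can be trapped for exponentially long [5]. Global convergence is also known for separated mixtures with identity covariances [6] and for univariate mixtures with known variance [7]. Geometric rates have been obtained for means arranged in a simplex [8] and, locally, with Polyak steps [9].

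In this paper, we ask how large δ must be before a single cluster can no longer be split. We prove three results.

1. Consider the population iteration on one regular cluster, for example a Gaussian, and drop components lighter than a fraction of order $1/\ln K$ of the average weight. A tolerance of order $\ln^2K\,\ln\ln K$ then merges the surviving components from every initialization. Without noise, accuracy $\epsilon$ takes $O(\ln^2K+\log^*(1/\epsilon))$ iterations, where $\log^*$ is the iterated logarithm. The constants depend only on the regularity of the cluster, and not on the dimension (Theorem 1).
2. In dimension $d\ge K$, a Gaussian can stay split forever when $\delta\le(2-o(1))\ln K$ (Theorem 2). If the initial covariances are bounded below, a tolerance of order $\ln K$ suffices.
3. On polynomially many samples from polynomially separated regular clusters, each initially given a component, the label sets identify the clusters exactly (Theorem 3).

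Refs. [4–9] concern other algorithms, and Ref. [7] allows overlapping clusters, which we do not. For the common problem of fitting many components to one cluster, the first result is, to our knowledge, the first global rate that is faster than geometric. It also allows unknown full covariances and non-Gaussian data.

Several ingredients are classical. At $\delta=0$ the algorithm is classification EM [10]. Equal sharing among near ties appears in rough $k$-means [11], coalescence of centers in deterministic annealing [12], and pruning in Ref. [13]. Our proof combines the resampling step of the proximal sampler [14] with Fano's argument. The new point is to let the noise level depend on the label while keeping the data distribution exactly invariant.

This paper is organized as follows. Sec. II defines the algorithm and the clusters. Sec. III shows that one iteration increases the entropy of the labels, and Sec. IV derives the main result. Sec. V treats the lower bound and finite samples. Sec. VI discusses the scope of the results, and Sec. VII concludes.

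## II. Preliminaries

### A. δ-EM algorithm

The square GMM distance of a point $x\in\mathbb R^d$ from component $k$ is

$$
d^k(x)=(x-\mu^k)^\top(\Sigma^k)^{-1}(x-\mu^k)+\ln\det\Sigma^k-2\ln\pi^k. \tag{1}
$$

Ref. [1] prints $\Sigma^k$ in the first term. We use the inverse, as the Gaussian density requires, and omit a constant.

Let $P$ be the data distribution. An affine change of coordinates shifts all the distances equally, so we assume that $P$ has mean $0$ and covariance $I$. Fix $K\ge2$ and $\gamma>0$ such that

$$
\ell:=\ln(eK/\gamma)\quad\text{satisfies}\quad\gamma\ell\le1/2 .
$$

Then $\ell\ge2$. The choice $\gamma=1/(8\ln eK)$ is admissible and gives $\ell=O(\ln K)$.

At time $t$ there is a set $\mathcal K_t$ of $K_t\le K$ labels, and every point has a nonempty label set $L_t(x)\subseteq\mathcal K_t$. The initial map $L_0$ is measurable and otherwise arbitrary. Draw $X\sim P$, and draw $Z$ uniformly from $L_t(X)$. Write $w^k(x)=\Pr(Z=k\mid X=x)$, and let $P^k$ be the law of $X$ given $Z=k$.

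> **Algorithm 1: Iteration $t$ of the population δ-EM algorithm.**
>
> 1. *M step.* Set $\pi^k=\Pr(Z=k)$. Let $\mu^k$ and $\Sigma^k$ be the mean and covariance of $P^k$.
> 2. *Pruning.* Choose any $\mathcal K_{t+1}\subseteq\mathcal K_t$ that contains every $k$ with $\pi^k\ge1/(2\ell K_t)$ and no $k$ with $\pi^k<\gamma/K_t$. Its members are the *survivors*.
> 3. *Noise.* Perturb each survivor arbitrarily, keeping $\tilde\Sigma^k$ symmetric and $K|\tilde\pi^k-\pi^k|+|\tilde\mu^k-\mu^k|+\|\tilde\Sigma^k-\Sigma^k\|_F\le\eta$.
> 4. *E step.* With $\tilde d^k$ computed from the perturbed parameters, set $L_{t+1}(x)=\{k\in\mathcal K_{t+1}:\tilde d^k(x)\le\min_j\tilde d^j(x)+\delta\}$.

Pruning is our addition. It replaces the assumption of Ref. [1] that every component always holds a fraction $\Omega(1/K)$ of the data. Every survivor has $\pi^k\ge e^{-\ell}$.

### B. Regular clusters

Let $\beta\ge2$. A distribution is *β-regular* if, after normalization to mean $0$ and covariance $I$, it has a positive density $p$ with the following properties.

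- **(R1)** The function $\ln p(x)+\beta|x|^2/2$ is convex.
- **(R2)** If $A$ is symmetric, $\|A\|_{\rm op}\le1/\beta$, and $Q(x)=x^\top Ax+b^\top x-\operatorname{tr}A$, then $\ln\mathbb Ee^{Q(X)}\le\beta(\|A\|_F^2+|b|^2)$.

Direct computation shows that all nondegenerate Gaussians are 4-regular. By the Hanson–Wright inequality of Ref. [15], a density $e^{-\phi}$ with $\rho_1I\preceq\nabla^2\phi\preceq\rho_2I$ is regular, with β depending only on $\rho_2/\rho_1$.

Throughout, $P$ is β-regular, and $c,C,C_i$ denote positive constants that depend only on β. Let $q$ be a quadratic polynomial with coefficients $A$ and $b$, and let $\tau>0$ satisfy $\tau\ge\beta\|A\|_{\rm op}$. Applying (R2) to $\pm(q-\mathbb Eq)/\tau$ gives

$$
\Pr(|q(X)-\mathbb Eq(X)|>u)\le2\exp\!\Big(-\frac u\tau+\frac{\beta(\|A\|_F^2+|b|^2)}{\tau^2}\Big). \tag{2}
$$

## III. Growth of the label entropy

### A. Overview

We follow the conditional entropy

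$$
H_t=H(Z\mid X)=\mathbb E\ln|L_t(X)|.
$$

A component that is thin in some direction claims, at the next E step, a slab about $\sqrt\delta$ times wider than itself. The label sets should therefore grow. The difficulty is that different components are thin in different directions and on different scales.

In step I, we bound the shape of a survivor. In step II, we give a sufficient condition for a point to receive its label. In step III, we move $X$ to a nearby point $X'\sim P$ that carries less information about $Z$. In step IV, we show that $Z$ usually lies in $L_{t+1}(X')$. Together, the last two steps force $H_{t+1}$ to be large.

We fix $t$ and assume $\eta\le e^{-C\ell}$ with $C$ large. For a survivor $k$, we use coordinates in an eigenbasis of $\Sigma^k$, with eigenvalues $\lambda_i$, and define

$$
V=\{i:\lambda_i<1/(2\beta)\},\qquad\|z\|_k^2=\sum_{i\in V}z_i^2/\lambda_i .
$$

### B. Step I: Shape of a survivor

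**Lemma 1.** *Every survivor satisfies $|\mu^k|^2\le C\ell$ and $\sum_i(\lambda_i-1-\ln\lambda_i)\le C\ell$. In particular, $|V|\le C\ell$, $e^{-C\ell}\le\lambda_i\le C\ell$, and $\sum_i\min\{1,(\lambda_i-1)^2\}\le C\ell$.*

*Proof.* Since $P^k\le e^\ell P$, Jensen's inequality and (R2) give

$$
\mathbb E_{P^k}Q\le\ell+\beta(\|A\|_F^2+|b|^2).
$$

The choice $A=0$, $b=\mu^k/(2\beta)$ yields $|\mu^k|^2\le4\beta\ell$.

Next take $b=0$ and $A=\operatorname{diag}(\psi_i)/(2\beta)$, where $\psi_i=\min\{\lambda_i-1,1\}$. Put $S=\sum_i\psi_i(\lambda_i-1)\ge\sum_i\psi_i^2$. Then

$$
\frac{S-|\mu^k|^2}{2\beta}\le\ell+\frac S{4\beta},
$$

so $S\le12\beta\ell$. This bounds $|V|$. It also bounds the contribution of the indices $i\notin V$, for which $\lambda_i-1-\ln\lambda_i\le C\psi_i(\lambda_i-1)$. Finally, $\mathrm{KL}(P^k\|P)\le\ell$, so Lemma A1 of the Appendix gives $\sum_{i\in V}\ln(1/\lambda_i)\le2\ell+|V|\ln(e\beta)$. ∎

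### C. Step II: Points that receive a label

**Lemma 2.** *Fix a constant $C_0\ge5$, and let $\delta\ge C\ell$ with $C$ large enough in terms of $C_0$ and β. There is a set $\mathcal G$ with $P(\mathcal G^c)\le e^{-C_0\ell}$ such that the following hold for every survivor $k$ and every $x\in\mathcal G$.*

*(a) If $\|x-\mu^k\|_k^2\le\delta/4$, then $k\in L_{t+1}(x)$.*

*(b) If $\Sigma^k\succeq I/B$ with $B\ge1$, and $\delta\ge CB\ell$, then $k\in L_{t+1}(x)$.*

*Proof.* Write $d^k(x)=|x|^2+\|x-\mu^k\|_k^2+e^k(x)$, where

$$
e^k(x)=-\sum_{i\in V}x_i^2+\sum_{i\notin V}\Big[\frac{(x_i-\mu_i^k)^2}{\lambda_i}-x_i^2\Big]+\sum_i\ln\lambda_i-2\ln\pi^k .
$$

For $\lambda\ge1/(2\beta)$ we have

$$
(1/\lambda-1)^2\le C\min\{1,(\lambda-1)^2\},\qquad 0\le1/\lambda-1+\ln\lambda\le C(\lambda-1-\ln\lambda).
$$

By Lemma 1, the polynomial $e^k$ therefore satisfies

$$
\|A\|_{\rm op}\le2\beta,\qquad\|A\|_F^2+|b|^2\le C\ell,\qquad|\mathbb Ee^k(X)|\le C\ell .
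$$

The same bounds hold for $\sum_{i\in V}x_i^2$.

Near the parameters of a survivor, the coefficients $A,b$ and the mean of $d^k$ are $e^{C\ell}$-Lipschitz functions of those parameters, in Euclidean and Frobenius norms. This is independent of $d$, because the gradient of $\operatorname{tr}\Sigma^{-1}+\ln\det\Sigma$ is $\Sigma^{-2}(\Sigma-I)$, which Lemma 1 controls. The noise thus changes each of them by at most $1$.

Apply Eq. (2) with $\tau=3\beta^2$, and take a union bound over the $K\le e^\ell$ labels. We obtain a set $\mathcal G$ of the required measure on which every survivor satisfies

$$
\big|\tilde d^k(x)-|x|^2-\|x-\mu^k\|_k^2\big|\le C_1\ell,\qquad\sum_{i\in V}x_i^2\le C_1\ell .
$$

On this set, $\tilde d^k(x)-\min_j\tilde d^j(x)\le\|x-\mu^k\|_k^2+2C_1\ell$. In case (a), this is at most $\delta/2$. Case (b) follows from (a), since $\|x-\mu^k\|_k^2\le2B(C_1\ell+|\mu^k|^2)$. ∎

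### D. Step III: Resampling at the scale of the label

For integers $s\ge s_0:=\lceil\log_2\beta\rceil$, set

$$
v_s=2^{-s},\qquad R_s=\min\{s^2,\ell\},\qquad F^k(s)=\sum_i\Big(\frac{v_s}{2e\lambda_i}-1\Big)_+ .
$$

By Lemma 1, there is an integer $s_1$ with $s_0\le s_1\le C\ell$ such that $F^k(s)=0$ for all $s>s_1$ and all survivors. Hence $\sum_{s=s_0}^{s_1}1/R_s\le C_2$. Let $(a_s)$ be the probability vector on $\{s_0,\dots,s_1\}$ proportional to $1/R_s$, so that $a_s\ge1/(C_2R_s)$.

We call a survivor *narrow* if

$$
F^k(s)\ge e^4C_2^2R_s^2\quad\text{for some }s\ge s_0, \tag{3}
$$

and we let $s(k)$ be the largest such $s$. The other survivors are *wide*. Since Eq. (3) fails for them at $s_0$, they satisfy $\Sigma^k\succeq cI$. Let $m_t$ be the total weight of the narrow survivors.

Define $U=s(Z)$ if $Z$ is narrow. Otherwise, draw $U$ independently from $(a_s)$. With an independent standard Gaussian vector $G$, put

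$$
Y_s=X+\sqrt{v_s}\,G,\qquad Y=Y_U .
$$

Finally, draw $X'$ from the conditional law of $X$ given $(Y,U)$, conditionally independently of everything else. Then $X'\sim P$ exactly.

**Lemma 3.** $H(Z\mid X')\ge H_t+2m_t$.

*Proof.* Let $p_s(y)$ be the density of $Y_s$, and let $p_s(x\mid y)$ be the conditional density of $X$ given $Y_s=y$. Define

$$
c_s(k\mid y)=\Pr(Z=k\mid Y_s=y),\qquad b_s(y)=\Pr(U=s\mid Y_s=y),\qquad a_{s|k}=\Pr(U=s\mid Z=k).
$$

The pair $(U,Y)$ has density $b_s(y)p_s(y)$, and

$$
\Pr(Z=k\mid Y=y,U=s)=a_{s|k}\,c_s(k\mid y)/b_s(y).
$$

Data processing gives $H(Z\mid X')\ge H(Z\mid Y,U)$. Therefore

$$
H(Z\mid X')-H_t\ge\mathbb E\ln\frac{w^Z(X)}{c_U(Z\mid Y)}+\mathbb E\ln\frac{a_U}{a_{U|Z}}+\mathbb E\ln\frac{b_U(Y)}{a_U}. \tag{4}
$$

The third term is nonnegative by Jensen's inequality, because $\mathbb E[a_U/b_U(Y)]\le\sum_sa_s=1$.

In the second term, a narrow label $k$ contributes $\pi^k\ln a_{s(k)}\ge-\pi^k\ln(C_2R_{s(k)})$. The other labels contribute zero.

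For the first term, condition on $Z=k$ and $U=s$. By Bayes' rule, the conditional expectation is the average of

$$
\mathrm{KL}\big(\mathrm{law}(X\mid Y_s,Z=k)\,\big\|\,p_s(\cdot\mid Y_s)\big),
$$

and so it is nonnegative. Now let $k$ be narrow and $s=s(k)$. By (R1) and $v_s\le1/\beta$, the density $p_s(\cdot\mid y)$ satisfies the hypothesis of Lemma A1 with $\rho=2/v_s$. Apply that lemma to $\mathcal I=\{i:v_s>2e\lambda_i\}$, and average over $Y_s$. Since $\mathbb E_{P^k}(x_i-\mu_i^k)^2=\lambda_i$, the average divergence is at least

$$
\frac12\sum_{i\in\mathcal I}\ln\frac{v_s}{2e\lambda_i}\ge\frac12\ln(1+F^k(s))\ge2+\ln(C_2R_s).
$$

Each narrow label thus contributes at least $2\pi^k$ to the first two terms of Eq. (4). ∎

### E. Step IV: Recovery of the label

**Lemma 4.** *Let $\delta\ge C\ell^2\ln\ell$, and put $j_t=K_t-K_{t+1}$. Then*

$$
H_{t+1}\ge H_t+m_t-\frac{j_t}{2K_t}-e^{-3\ell}. \tag{5}
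$$

*Proof.* Let $f$ be the probability that $Z$ is a survivor and $Z\notin L_{t+1}(X')$. We first show that

$$
f\le\frac{m_t}{7\ell}+e^{-5\ell}. \tag{6}
$$

The event $X'\notin\mathcal G$ has probability at most $e^{-5\ell}$. Outside this event, wide labels never fail, by Lemma 2(b).

Condition on a narrow label $Z=k$. Put $s=s(k)$, $v=v_s$, $J=\sum_{i\in V}1/\lambda_i$, and $\sigma^2=1+\beta\ell v$. By the maximality of $s$,

$$
\frac{vJ}{4e}\le|V|+F^k(s+1)\le C(\ell+R_s^2).
$$

Since $R_s\le\ell$ and $R_s^2v\le s^42^{-s}\le C$, it follows that

$$
vJ\sigma^2\le C\ell^2 . \tag{7}
$$

With $G'=(Y-X')/\sqrt v$, we have

$$
X'-\mu^k=(X-\mu^k)+\sqrt v\,G-\sqrt v\,G'.
$$

By Lemma 2(a), it suffices that each of the three summands have $\|\cdot\|_k^2\le\delta/36$. The first has expected square norm $|V|$, so it fails with probability at most $C\ell/\delta$.

For the other two, suppose that a random vector $W$ satisfies

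$$
\mathbb Ee^{\theta\cdot W}\le e^{1+\sigma^2|\theta|^2/2}\quad\text{for all }\theta. \tag{8}
$$

Then $\Pr(|W_i|>z)\le2e\cdot e^{-z^2/(2\sigma^2)}$, and hence $\mathbb Ee^{W_i^2/(4\sigma^2)}\le7$. Convexity gives $\mathbb Ee^{\|W\|_k^2/(4\sigma^2J)}\le7$. By Eq. (7),

$$
\Pr(v\|W\|_k^2>\delta/36)\le7e^{-c\delta/\ell^2}. \tag{9}
$$

This applies to $G$, which is independent of $Z$. By Lemma A2, it also applies, given $Z=k$, to $G^\circ=(Y_s-X^\circ)/\sqrt v$, where $X^\circ$ is a fresh draw from $p_s(\cdot\mid Y_s)$.

The conditional density of $X'$ is at most $p_s(\cdot\mid Y)/b_s(Y)$. On the event $b_s(Y)\ge\zeta$, the bound (9) therefore holds for $G'$ with an extra factor $1/\zeta$. Choose $\zeta=c/\ell^2$ so small that $\zeta\le\min_sa_s/2$ and $2s_1\zeta\le1/(14\ell)$.

To bound the complementary event, we drop the conditioning on $Z$. For every $s$,

$$
b_s(y)\ge a_s\Pr(Z\text{ is not narrow}\mid Y_s=y).
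$$

Thus $b_s(y)<\zeta$ forces $\Pr(Z\text{ is narrow}\mid Y_s=y)>1/2$. By Markov's inequality, such $y$ have $p_s$-measure at most $2m_t$. Hence

$$
\Pr(b_U(Y)<\zeta)=\sum_s\int_{\{b_s<\zeta\}}b_sp_s\le2s_1\zeta m_t\le\frac{m_t}{14\ell}.
$$

Adding these bounds gives

$$
f\le e^{-5\ell}+m_t\Big(\frac1{14\ell}+\frac{C\ell}\delta+C\ell^2e^{-c\delta/\ell^2}\Big),
$$

which proves Eq. (6).

Now let $f'\le j_t/(2\ell K_t)$ be the probability that $Z$ is dropped. Reveal whether $Z$ lies in $L_{t+1}(X')$, is another survivor, or is dropped. This costs entropy at most $f\ln(e/f)+f'\ln(e/f')$. In the three cases, $Z$ has at most $|L_{t+1}(X')|$, $K$, and $j_t$ possible values. Since $X'\sim P$,

$$
H(Z\mid X')\le H_{t+1}+f\ln\frac{eK}f+f'\ln\frac{ej_t}{f'} .
$$

The function $z\ln(en/z)$ increases on $(0,n]$. By Eq. (6), the second term is at most

$$
6\ell\Big(\frac{m_t}{7\ell}+e^{-5\ell}\Big)\le m_t+e^{-3\ell}.
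$$

The third is at most $j_t\ln(2e\ell K_t)/(2\ell K_t)\le j_t/(2K_t)$, because $2\ell\le1/\gamma$. Lemma 3 completes the proof. ∎

## IV. Analysis of errors and number of iterations

### A. Main result

We measure the output of the M step at time $t$, before noise is added, by

$$
\Delta_t=\max_{k\in\mathcal K_t}\big(|K_t\pi^k-1|+|\mu^k|+\|\Sigma^k-I\|_F\big).
$$

Thus $\Delta_t=0$ means that the weights are equal and that every component has the mean and covariance of the whole cluster.

**Theorem 1.** *Let $P$ be β-regular, in any dimension. Run Algorithm 1 with*

$$
\delta\ge C\ell^2\ln\ell,\qquad\eta\le e^{-C\ell},
$$

*where $C$ depends only on β. For every initialization there is $T\le C\ell/\gamma$ such that, for all $t\ge T$, no component is dropped and*

$$
\Delta_t\le\frac14,\qquad\Delta_{t+1}\le\exp\Big(-\frac1{\Delta_t+\eta}\Big). \tag{10}
$$

*If the survivors of the first iteration satisfy $\Sigma^k\succeq I/B$ with $B\ge1$, then $\delta\ge CB\ell$ suffices, and one can take $T=1$.*

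For $\gamma=1/(8\ln eK)$ we get $T=O(\ln^2K)$. By Eq. (10), the error falls below any $\epsilon\in(0,1/4]$ with $\epsilon\ge\eta$ in $O(\log^*(1/\epsilon))$ further iterations, and it stays there.

### B. Error analysis

Let $\varepsilon_t=\Pr(L_t(X)\ne\mathcal K_t)$. The function $K_tw^k-1$ vanishes outside this event and has modulus at most $K$. In particular, $|K_t\pi^k-1|\le K\varepsilon_t$.

Take $Q$ of the form in (R2), with $\|A\|_F^2+|b|^2\le1$. Then $\mathbb EQ=0$, and $\mathbb EQ^2\le C$ by Eq. (2). Hence

$$
K_t\pi^k\,|\mathbb E_{P^k}Q|=|\mathbb E[(K_tw^k-1)Q]|\le CK\sqrt{\varepsilon_t}.
$$

The supremum over $Q$ controls $|\mu^k|$ and $\|\Sigma^k+\mu^k\mu^{k\top}-I\|_F$. Therefore

$$
\Delta_t\le CK\sqrt{\varepsilon_t}\qquad\text{whenever }K\sqrt{\varepsilon_t}\le c. \tag{11}
$$

Conversely, suppose that $\Delta_t\le1/4$. Every weight is then at least $3/(4K_t)$, so nothing is dropped. Put $u=\Delta_t+\eta\le1/2$. The polynomial $q^k(x)=\tilde d^k(x)-|x|^2-2\ln K_t$ satisfies

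$$
\|A\|_F+|b|+|\mathbb Eq^k(X)|\le Cu. \tag{12}
$$

A point at which all $|q^k|\le\delta/4$ receives every label. Eq. (2), with τ of order $u$, gives $\varepsilon_{t+1}\le CKe^{-c\delta/u}$. Since $\delta\ge C\ell$, Eq. (11) yields

$$
\Delta_{t+1}\le CK^{3/2}e^{-c\delta/(2u)}\le e^{-1/u}\le1/4.
$$

Thus Eq. (10) holds from the first time at which $\Delta_t\le1/4$.

Finally, suppose that all survivors of iteration $t$ satisfy $\Sigma^k\succeq I/B$, and that $\delta\ge CB\ell$. Lemma 2(b) gives $\varepsilon_{t+1}\le e^{-C_0\ell}$. For $C_0$ large, Eq. (11) then gives $\Delta_{t+1}\le1/4$. This proves the last assertion of Theorem 1. For the first assertion, it remains to find an iteration in which all survivors are wide.

### C. Number of iterations

Put $D_t=\ln K_t-H_t\in[0,\ln K]$. Let $\nu_t$ be the number of narrow survivors, and let $\theta_t=\nu_t/K_{t+1}$. Suppose that $\theta_t>0$, so that $\theta_t\ge1/K$.

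We have $m_t\ge\gamma\nu_t/K_t$, $\ln(K_t/K_{t+1})\ge j_t/K_t$, and $\gamma\le1/2$. Hence Eq. (5) gives

$$
D_t-D_{t+1}\ge\gamma\,\frac{\nu_t+j_t}{K_{t+1}+j_t}-e^{-3\ell}\ge\gamma\theta_t-e^{-3\ell}\ge\frac{\gamma\theta_t}2. \tag{13}
$$

Every point of $\mathcal G$ receives all the wide labels. If $\theta_t\le1/2$, it follows that

$$
D_{t+1}\le-\ln(1-\theta_t)+e^{-5\ell}\ln K\le3\theta_t .
$$

In all cases, $\theta_t\ge\min\{1/2,D_{t+1}/3\}$.

As long as narrow survivors remain, each iteration therefore either lowers $D_t$ by at least $\gamma/4$ or divides it by at least $1+\gamma/6$. By Eq. (13), narrow survivors cannot remain once $D_t<\gamma/(2K)$. So within $O(\ell/\gamma)$ iterations there is one with $\theta_t=0$. This completes the proof of Theorem 1. ∎

## V. Examples

### A. Example I: A Gaussian that stays split

Let $h_K=\mathbb E\max_{k\le K}X_k^2$ for independent standard Gaussians $X_k$. Then $h_K>1$ and $h_K=(2+o(1))\ln K$.

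**Theorem 2.** *Let $P=\mathcal N(0,I_d)$ with $d\ge K\ge2$. Let $\eta=0$ and $0\le\delta\le(\sqrt{h_K}-1)^2$. Start from $L_0(x)=\arg\max_{k\le K}x_k^2$. At every iteration, $\pi^k=1/K$, $\Sigma^k\succeq I/3$, and $\Sigma^k_{kk}\ge\sqrt{h_K}$. In particular, no component is dropped and the components never merge.*

*Proof.* The iteration preserves the symmetry under sign changes and under permutations of the first $K$ coordinates, and it ignores the other coordinates. Hence $\pi^k=1/K$, $\mu^k=0$, and $\Sigma^k$ is diagonal. Its $k$-th entry is $\lambda_t=\mathbb EX_Z^2$, and its other first $K$ entries have a common value $\lambda_t'$. The covariances average to $I$, so

$$
\lambda_t+(K-1)\lambda_t'=K.
$$

Since $\mathbb E(X_2^2-X_1^2)_+=2/\pi$, we have $\lambda_t\le h_K\le1+2(K-1)/\pi$. This gives $\lambda_t'>1/3$.

Initially $\lambda_0=h_K$. Suppose that $\lambda_t\ge\sqrt{h_K}$, so that $\lambda_t'<1$. Up to terms independent of $k$,

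$$
d^k(x)=-(1/\lambda_t'-1/\lambda_t)\,x_k^2,\qquad\text{where}\quad1/\lambda_t'-1/\lambda_t\ge1-h_K^{-1/2}.
$$

Every label in $L_{t+1}(x)$ thus has $x_k^2\ge\max_{j\le K}x_j^2-\delta/(1-h_K^{-1/2})$. Taking expectations,

$$
\lambda_{t+1}\ge h_K-\sqrt{h_K}\,(\sqrt{h_K}-1)=\sqrt{h_K}.\qquad∎
$$

Take Gaussian data and $\gamma=1/(8\ln eK)$, and consider initializations whose covariances are at least $I/3$. Theorems 1 and 2 show that the tolerance needed to guarantee merging in every dimension is $\Theta(\ln K)$.

### B. Example II: Finite samples from separated clusters

Suppose that $N$ data points form $M$ groups. Group $g$ consists of $N_g\ge\alpha N$ independent draws from a β-regular distribution with mean $\bar\mu_g$ and covariance between $\kappa^{-1}I$ and $\kappa I$.

We run the δ-EM algorithm on the sample, without added noise. Each point draws one label uniformly from its label set, the M step takes sample moments, and components of weight below ω are dropped. We start with $K\ge2$ equal weights and identity covariances. The initial means are $K$ data points that include at least one from each group. Uniformly drawn points have this property with probability at least $1-Me^{-\alpha K}$.

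**Theorem 3.** *Put $\ell=\ln(2eK/\omega)$ and $\Lambda=\kappa d/\omega$. Assume that $\omega\le\alpha/(4\ell K)$ and*

$$
\delta\ge C\ell^2\ln\ell,\qquad N\ge\Lambda^C,\qquad|\bar\mu_g-\bar\mu_{g'}|^2\ge\Lambda^C(\delta+\ln N)\quad(g\ne g').
$$

*With probability $1-O(N^{-1/4})$, after $T=O(\ell/\omega+\log^*N)$ iterations, two points have equal label sets if they belong to the same group and disjoint label sets otherwise.*

*Proof.* We first bound the sampling errors, in coordinates normalized for each group. By Eq. (2), all points satisfy $|x|^2\le C(d+\ln N)$ with probability $1-O(1/N)$.

For any parameters, $w^k$ is a combination of the $K$ indicators of $\{k\in L(x),\,|L(x)|=n\}$, with coefficients $1/n$. These sets are Boolean combinations of at most $K^2$ quadratic inequalities, so they form a class of VC dimension $\mathcal V\le\Lambda^C$. For a fixed function φ, the maximal inequality for VC classes [16, Secs. 2.6 and 2.14] states that

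$$
\mathbb E\sup_S\Big|\frac1{N_g}\sum_i\varphi(x_i)1_S(x_i)-\mathbb E[\varphi1_S]\Big|\le C\sqrt{\mathcal V\,\mathbb E\varphi^2/N_g}.
$$

Apply this to all monomials of degree at most two, and use Markov's inequality. With probability $1-N^{-1/4}$, all the $w^k$-weighted sample moments are within $\Lambda^CN^{-1/4}$ of their expectations, uniformly in the parameters.

Drawing the labels adds centered errors of total mean square at most $\Lambda^C/N$ per iteration. By Chebyshev's inequality, these are also at most $\Lambda^CN^{-1/4}$ throughout $T\le N^{1/4}$ iterations, with probability $1-N^{-1/4}$. We work on the intersection of these events.

We now show by induction that the following three properties hold.

- Each component is attached to one group, and each group has a component.
- A component attached to $g$ has $|\mu^k-\bar\mu_g|^2\le\Lambda^C\ln N$.
- Every component has weight at least ω and covariance eigenvalues in $[\Lambda^{-C},\Lambda^C]$.

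They hold initially. They imply that a point $x$ of group $g$ has $d^k(x)\le\Lambda^C\ln N$ for the components attached to $g$. For a component attached to another group $g'$,

$$
d^k(x)\ge\Lambda^{-C}|\bar\mu_g-\bar\mu_{g'}|^2-\Lambda^C\ln N .
$$

By the separation assumption, the label sets in group $g$ are determined by its own components.

Measure weights relative to the group. Its components then perform an iteration of Algorithm 1 with $\gamma=\omega/2$ and $\eta=N^{-1/5}$. Indeed, survivors have relative population weight at least $\omega/2$, and dropped components have relative population weight below $2\omega/\alpha\le1/(2\ell K)$. The heaviest component survives, and Lemma 1 restores the induction hypothesis with fixed constants.

Theorem 1 now gives $\Delta_t\le\eta$ in every group within $T$ iterations. By Eq. (12), $|q^k(x)|\le C\eta(d+\ln N)\le\delta/4$ at every sample point of the group. Each such point therefore receives all the labels attached to its group. ∎

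## VI. Discussions

The EM algorithm weights the labels continuously, so two nearly equal components receive slightly different data and can remain distinct for a long time. The δ-EM algorithm gives them exactly the same weights outside a rare set. This explains the rate in Eq. (10). The effect has a price: Theorem 1 applies to any regular distribution, even one with several modes, so a large tolerance also fuses genuine clusters that overlap. This agrees qualitatively with the loss of accuracy reported in Ref. [1]. Our constants are not optimized, and we make no claim about the value $\delta=0.2$ used there.

The proof of Theorem 1 uses only that $L_{t+1}(x)$ contains every label within $\delta/2$ of the best. The theorem therefore remains valid if the distances are evaluated with errors up to $\delta/4$, which is relevant to quantum implementations. Uniform sampling from the label set is essential. The quantum routine of Ref. [1] takes a minimizer or discards ambiguous points, and it would have to sample uniformly for our results to apply.

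A gap remains for arbitrary initializations, where the critical tolerance lies between orders $\ln K$ and $\ln^2K\,\ln\ln K$. The square arises because Lemma 3 must handle about $\ln K$ scales at once, while one iteration widens a component by only about $\sqrt\delta$. We do not know whether this loss is necessary.

## VII. Conclusion

The tolerance of the δ-EM algorithm was introduced to accommodate quantum errors. We have shown that, together with pruning, it also prevents a regular cluster from being split among redundant components. The tolerance required is polylogarithmic in the number of components and independent of the dimension. It remains open whether order $\ln K$ suffices from every initialization, and whether the separation in Theorem 3 can be made polylogarithmic.

## Appendix: Two inequalities for semiconvex densities

Both lemmas are elementary, and we claim no novelty for them. Shift estimates related to Lemma A2 appear in Ref. [17].

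**Lemma A1.** *Let $q$ be a positive probability density such that $\ln q(x)+\rho|x|^2/2$ is convex. For any probability measure $P'$, any set $\mathcal I$ of orthonormal coordinates, and any $\lambda_i>0$ and $\mu_i\in\mathbb R$,*

$$
\mathrm{KL}(P'\|q)\ge\frac12\sum_{i\in\mathcal I}\Big[\ln\frac1{\rho\lambda_i}-\mathbb E_{P'}\frac{(x_i-\mu_i)^2}{\lambda_i}\Big].
$$

*Proof.* Let $\bar q$ be the conditional density of the coordinates in $\mathcal I$, given the others. It has the same convexity property. At each $x$ there is therefore a vector $z$ such that $\bar q(x+h)\ge\bar q(x)e^{z\cdot h-\rho|h|^2/2}$ for all $h$. Integrating over $h$ gives $\bar q(x)\le(\rho/2\pi)^{|\mathcal I|/2}$.

For $\varphi(x)=-\sum_{i\in\mathcal I}(x_i-\mu_i)^2/(2\lambda_i)$, it follows that $\mathbb E_qe^\varphi\le\prod_{i\in\mathcal I}(\rho\lambda_i)^{1/2}$. Now use $\mathrm{KL}(P'\|q)\ge\mathbb E_{P'}\varphi-\ln\mathbb E_qe^\varphi$. ∎

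**Lemma A2.** *Let $X$ have a density $p$ satisfying (R1), and let $Y=X+\sqrt v\,G$ with $G$ an independent standard Gaussian vector. Let $E$ be an event of probability at least $e^{-\ell}$, where $\ell\ge1$. Draw $X^\circ$ from the law of $X$ given $Y$, conditionally independently of $E$. Then $G^\circ=(Y-X^\circ)/\sqrt v$ satisfies*

$$
\mathbb E[e^{\theta\cdot G^\circ}\mid E]\le\exp\big(1+(1+\beta\ell v)|\theta|^2/2\big).
$$

*Proof.* Put $h=\sqrt v\,\theta$. Completing the square in the Gaussian kernel gives

$$
\mathbb E[e^{\theta\cdot G^\circ}\mid Y]=e^{|\theta|^2/2}\xi(Y),\qquad\xi(Y)=\mathbb E\Big[\frac{p(X-h)}{p(X)}\,\Big|\,Y\Big].
$$

Apply (R1) to $x-h=(1-1/\ell)x+(x-\ell h)/\ell$. This gives

$$
p(x-h)^\ell\,p(x)^{1-\ell}\le p(x-\ell h)\,e^{\beta\ell(\ell-1)|h|^2/2}.
$$

By integration and Jensen's inequality, $\mathbb E\xi^\ell\le e^{\beta\ell^2|h|^2/2}$. Hölder's inequality then gives

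$$
\mathbb E[\xi\mid E]\le\Pr(E)^{-1/\ell}(\mathbb E\xi^\ell)^{1/\ell}\le e^{1+\beta\ell v|\theta|^2/2}.\qquad∎
$$

## References

[1] H. Miyahara, K. Aihara, and W. Lechner, *Quantum expectation-maximization algorithm*, arXiv:1908.06655.

[2] I. Kerenidis, J. Landman, A. Luongo, and A. Prakash, *q-means: A quantum algorithm for unsupervised machine learning*, arXiv:1812.03584.

[3] A. Cornelissen, J. F. Doriguello, A. Luongo, and E. Tang, *Do you know what q-means?*, arXiv:2308.09701.

[4] R. Dwivedi, N. Ho, K. Khamaru, M. J. Wainwright, M. I. Jordan, and B. Yu, Ann. Statist. **48**, 3161 (2020).

[5] W. Xu, M. Fazel, and S. S. Du, *Toward global convergence of gradient EM for over-parameterized Gaussian mixture models*, arXiv:2407.00490.

[6] M. Zhou, W. Xu, M. Fazel, and S. S. Du, *Global convergence of gradient EM for over-parameterized Gaussian mixtures*, arXiv:2506.06584.

[7] A. Balanov and T. Bendory, *Global convergence of EM for univariate Gaussian mixtures with free weights*, arXiv:2612.34252.

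[8] Z. Assylbekov et al., *Learning overspecified Gaussian mixtures exponentially fast with the EM algorithm*, ECML PKDD (2025).

[9] J. Wang, V. Charisopoulos, and M. Fazel, *Local linear convergence of gradient methods for overparameterized Gaussian mixtures*, arXiv:2605.30936.

[10] G. Celeux and G. Govaert, Comput. Statist. Data Anal. **14**, 315 (1992).

[11] G. Peters, *Rough clustering utilizing the principle of indifference*, Inf. Sci. **277**, 358 (2014).

[12] K. Rose, E. Gurewitz, and G. C. Fox, Phys. Rev. Lett. **65**, 945 (1990).

[13] S. Dasgupta and L. Schulman, *A two-round variant of EM for Gaussian mixtures*, UAI (2000).

[14] Y. T. Lee, R. Shen, and K. Tian, *Structured logconcave sampling with a restricted Gaussian oracle*, COLT (2021).

[15] R. Adamczak, *A note on the Hanson–Wright inequality for random vectors with dependencies*, Electron. Commun. Probab. **20** (2015).

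[16] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes* (Springer, 1996).

[17] J. M. Altschuler and S. Chewi, *Shifted composition II: Shift Harnack inequalities and curvature upper bounds*, arXiv:2401.00071.
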